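# Adaptive Basis Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced rank regression selects a few directions of a vector response and fits all of them with one model. We study a harder problem, in which each unknown direction may have its own features, regularization and noise level. We give a polynomial time forecaster that does nearly as well as separate scalar regressions in the best orthonormal basis, with the best model for each direction, all chosen in hindsight. The guarantee holds on every bounded sequence and does not depend on the ambient dimensions.

Not knowing the basis costs a factor on the scalar regret and an additive charge per direction. We determine the trade-off between them: over $n$ rounds, a charge $\beta$ between $\log^4 n$ and $n^{1/3}$ permits a factor $\Theta(\log n/\log\beta)$ and no better.

For the low signal-to-noise Gaussian model of Wu et al., we obtain a formula for the minimax out-of-sample risk, up to logarithmic factors, for every feature spectrum and every singular value profile. Our algorithm attains it without knowing either. Guarantees of the form "rank times dimension" can exceed this risk by a power of $n$.

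## 1 Introduction

We consider the problem of forecasting a response $y_t\in\mathbb R^{d_2}$ from features $x_t\in\mathbb R^{d_1}$ when there are too few observations to fit $d_2$ separate regressions. The motivating case, taken from Wu et al. [22], is a vector of equity returns. A unit vector $u\in\mathbb R^{d_2}$ is then a portfolio, and most portfolios are not predictable. Among those that are, one may follow a few leading features while another needs thousands. Their volatilities may also differ greatly.

**Regularization by choosing directions.** There are two established ways to use such structure.

*(i) One subspace and one model.* Reduced rank regression (RRR) finds a subspace of responses and fits all of it with the same features and penalty [6, 18]. The adaptive RRR algorithm of Wu et al. [22] chooses two numbers from the data: how many principal components of $x$ to keep, and the rank.

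*(ii) One model per direction.* Scalar component models [20] and nested reduced rank autoregressions [1] give each linear combination of the responses its own order. Breiman and Friedman [5] shrink each canonical coordinate separately. The difficulty is that the basis and the models must be found together.

**Current landscape.** For approach (i), Bunea et al. [6] prove an in-sample oracle inequality for every design. Wu et al. [22] prove out-of-sample guarantees for independent Gaussian samples with a power law spectrum. Zheng et al. [23] give instance-specific bounds on parameter error when $n\ge d_1$.

For approach (ii), the closest guarantees assume more structure. Matsuda [17] analyzes blockwise singular value shrinkage in a Gaussian sequence model. Multilevel operator learning [8, 12] varies the model along a response basis that is known in advance.

On arbitrary sequences, the Vovk–Azoury–Warmuth (VAW) forecaster [2, 21] has logarithmic regret. It is applied coordinate by coordinate, as in [19], and so pays for all $d_2$ responses. Matrix regularizers exploit low rank but give regret of order $\sqrt n$ [10, 13]. We know of no published algorithm that learns both a basis and a model per direction at a fast rate without distributional assumptions.

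**Our research questions and contributions.**

*Research Q1. Is the rank the right quantity to adapt to?* Not by itself. Even for Gaussian features with a power law spectrum, the best bound over all ranks and feature cutoffs can be of order $n^{-3/5}$ when $n^{-2/3}$ is attainable up to logarithms (Sec. 3).

*Research Q2. Can we forecast as if the right basis and models were given?* Yes, up to logarithmic factors and an additive charge per direction (Theorem 4.3). The algorithm runs in polynomial time, and the benchmark's loss appears with coefficient one. The result holds for every bounded sequence, so it covers lagged returns, nonstationary data and misspecified models.

*Research Q3. Is this optimal?* We give two answers. On arbitrary sequences, a lower bound matches our trade-off between the multiplicative and additive costs (Theorem 4.4). In the Gaussian model, our algorithm is within $O(\log^4 n)$ of the best estimator that is told the feature covariance and the singular value profile, provided the profile allows one detectable direction (Theorem 5.2).

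## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. The letter $C$ denotes an absolute constant that may change between occurrences.

**Our model.** There are $n\ge3$ rounds and a dictionary of $J$ feature maps, which we call *models*. In round $t$ the learner sees vectors $x_t^1,\dots,x_t^J$, forecasts $\hat y_t$, and then sees $y_t$. The loss of a forecast sequence $g$ is
$$\mathcal L(g)=\sum_{t\le n}\|y_t-g_t\|^2 .$$
For example, $x_t^j$ may be $x_t/\sqrt{\lambda_j}$ for a ridge penalty $\lambda_j$, the leading $2^j$ principal components of $x_t$, or the last $j$ responses. The *leverage* of round $t$ in model $j$ is
$$h_t^j=(x_t^j)^\top\Big(I+\sum_{t'\le t}x_{t'}^j(x_{t'}^j)^\top\Big)^{-1}x_t^j .$$
The sum $\sum_t h_t^j$ is at most $\log\det(I+\sum_t x_t^j(x_t^j)^\top)$ and acts as the effective dimension of the model.

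**Assumptions.** We assume only that $\|y_t\|\le B$, with $B$ and $n$ known.

**Benchmark algorithms.** A *basis forecaster* consists of orthonormal directions $u_1,\dots,u_r\in\mathbb R^{d_2}$, a model $j(i)$ for each direction, and coefficients $w_i$. It predicts
$$f_t=\sum_{i\le r}u_i\,\langle w_i,x_t^{j(i)}\rangle .$$
RRR is the case in which all $j(i)$ agree. For nested models, orthogonality does not restrict the available forecasts: order arbitrary loadings from the largest model to the smallest and apply Gram–Schmidt.

An oracle that knows the directions and their models can run VAW on each scalar sequence $\langle u_i,y_t\rangle$. By [2, 21], its loss is at most
$$\mathcal L(f)+\sum_{i\le r}\Big(\|w_i\|^2+\sum_{t\le n}h_t^{j(i)}\langle u_i,y_t\rangle^2\Big).\tag{1}$$
Our goal is to approach (1) without this knowledge.

## 3 Rank-based algorithms and their two limitations

Suppose $y=Mx+\epsilon$ with unit noise variance. Let $\mathrm{err}(k,r)$ be the prediction error of the best rank-$r$ matrix that uses the first $k$ principal components of $x$. Tuning both thresholds aims at the bound
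$$\min_{k,r}\Big\{\mathrm{err}(k,r)+\frac{r(k+d_2)}{n}\Big\}.\tag{2}$$

*(i) The shared cutoff problem.* In (2), every retained direction pays for all $k$ features. Take $n$ to be a large 30th power, $d_1=n$, $d_2=n^{1/6}$ and $k^*=n^{3/10}$. Let the covariance of $x$ be diagonal with entries $k^{-2}/2$. Set $M_{1,k^*}=1$ and $M_{ii}=n^{-1/4}$ for $2\le i\le d_2$, and let all other entries be zero.

- If $k<k^*$, then $\mathrm{err}(k,r)\ge n^{-3/5}/2$.
- If $r<n^{1/10}$, then $\mathrm{err}(k,r)\ge\frac12n^{-1/2}\sum_{i=r+2}^{d_2}i^{-2}\ge n^{-3/5}/C$.
- Otherwise $rk/n\ge n^{-3/5}$.

So (2) is at least $n^{-3/5}/C$. Yet the first response needs $k^*$ features and the others need only $d_2$, which makes $O(n^{1/3})$ parameters. Theorem 5.2 gives risk $O(n^{-2/3}\log^4n)$ on this instance and on all its rotations.

*(ii) The shared noise problem.* A single singular value threshold must exceed the noise in the noisiest direction. If one market factor carries a constant fraction of the variance, that level is comparable to the total noise of all $d_2$ responses. A bound stated in terms of it then gains nothing from low rank. In contrast, (1) charges each direction only for its own variation.

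## 4 Adaptive Basis Regression

Our algorithm (ABR) has two components. We describe both for $B=1$; the general case follows by rescaling the responses.

**C1. Improving a forecast along one unknown subspace (Sec. 4.1).** SHRINK corrects a given forecast using one model. Its cost depends on the responses inside the subspace where the correction helps. This addresses the shared noise problem.

**C2. Assembling the subspaces (Sec. 4.2).** CASCADE feeds each forecast back into SHRINK as a feature. The next stage can then cancel that forecast on a subspace and substitute another model there. This addresses the shared cutoff problem.

### 4.1 Correction along one subspace (SHRINK in Fig. 1)

**Algorithm overview.** SHRINK receives a feature vector $z_t$ and an offset $o_t$. It computes a ridge correction $p_t$ and multiplies it by a shrinkage matrix. This matrix compares the variation $S$ explained by the features with a matrix $V$ that measures how much would be explained by chance. The shrinkage function is of Efron–Morris type [9], averaged over a slightly random threshold.

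Fix a parameter $1\le a\le\log n$ and set
$$a_1=72a,\quad a_2=72\,n^{1/(2a)}\log n,\quad L=128a_1+1,\quad \nu_0=(64a_2)^2,\quad\tau=8a_2,\quad\kappa=6\log n .$$
Note that $a_1\le a_2$. Define
$$\omega(\nu)=1-\frac{\tau}{\max\{\tau,\nu-\nu_0\}},\qquad \gamma(c)=\delta\big(e^{\kappa\sin^2(c-1)}-1\big)\,\mathbf 1\{1\le c\le1+\pi\}.$$
Here $\delta$ is chosen so that $\gamma(c)/c$ is a probability density. We write $\mathbb E_c$ for the average under this density.

```
SHRINK
  A ← I,  N ← 0,  V ← 0
  in each round, given z and o:
    A ← A + z zᵀ,   h ← zᵀ A⁻¹ z,   N ← N − o zᵀ
    S ← N A⁻¹ Nᵀ,   p ← N A⁻¹ z
    forecast  o + E_c[ ω(S/c − L V) ] p
    observe y;   N ← N + y zᵀ,   V ← V + h y yᵀ

CASCADE   (each pair (k, j) has its own copy of SHRINK)
  in each round:  g⁰ ← 0
    for k = 0, ..., K−1:
      candidate 0      ← SHRINK with z = gᵏ/θ,        o = gᵏ/2
      candidate j ≥ 1  ← SHRINK with z = (xʲ, gᵏ/θ),  o = gᵏ
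      project the J+1 candidates onto the unit ball
      gᵏ⁺¹ ← their exponentially weighted average (Fact A.3)
    forecast gᴷ
```
*Figure 1: The two components of ABR.*

**Proposition 4.1.** *Let $\alpha=5L$ and $\beta=5(\nu_0+\tau\log(4en))$, so that $\alpha\le Ca$ and $\beta\le Cn^{1/a}\log^2n$. Run SHRINK on any sequence with $\|y_t\|,\|o_t\|\le1$, and let $h_t$ be the leverage of $z_t$. For every matrix $M$ and every orthogonal projector $P$ with $PM=M$,*
$$\mathcal L(\hat y)\le\sum_t\|y_t-o_t-Mz_t\|^2+\|M\|_F^2+\alpha\sum_th_t\|Py_t\|^2+\beta\operatorname{rank}P+80 .$$

**Analysis outline.** We use a potential that depends on the sufficient statistics $(S,V)$, in the manner of [10]. The obstacle is that $S$ and $V$ do not commute. The full proof is in App. B.

*Step 1. Two forms of the potential.* One form is visibly convex in $S$. The other is an integral of functions of the single matrix $D^{-1/2}SD^{-1/2}$, where $D=LV+\nu I$. Their equality is a weighted version of a layer cake formula for quantum divergences [11, 16].

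*Step 2. An asymmetric curvature bound.* We split the divided differences of $\gamma$ unevenly between their two arguments. This produces the trade-off between $\alpha$ and $\beta$.

*Step 3. One round.* The second order change of the potential has two parts. The growth of $V$ cancels one, and the strict convexity of the square loss pays for the other.

### 4.2 Combining the models (CASCADE in Fig. 1)

Let $m\ge1$ bound the number of distinct models that a benchmark may use; $m=J$ is always allowed. CASCADE uses $\theta^2=2(m+2)\alpha$ and $K=\lceil(m+2)\log n\rceil$ stages. Chaining online learners is the idea of online boosting [3]. Here it converges geometrically, because the excess loss splits over the benchmark's orthogonal subspaces and one stage can repair any one of them.

**Lemma 4.2.** *Let $f$ be a basis forecaster with $r$ directions and at most $m$ distinct models. Put $\zeta=80+8\log(J+1)$ and*
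$$\mathrm{Cost}(f)=\sum_{i\le r}\Big(\|w_i\|^2+\alpha\sum_th_t^{j(i)}\langle u_i,y_t\rangle^2\Big)+r\big(3\beta+3\theta^2+\theta^2\log(1+n)\big)+(m+2)\zeta .$$
*Then $\mathcal L(g^k)\le\mathcal L(f)+\mathrm{Cost}(f)+ne^{-k/(m+2)}$ for every stage $k$.*

The proof is in App. C. Taking $k=K$ and undoing the rescaling gives our main result.

**Theorem 4.3.** *Let $1\le a\le\log n$. On every sequence with $\|y_t\|\le B$, simultaneously for all $r$ and all basis forecasters $f$ with $r$ directions and at most $m$ distinct models, ABR satisfies*
$$\mathcal L(\hat y)\le\mathcal L(f)+\sum_{i\le r}\Big(\|w_i\|^2+Ca\sum_{t\le n}h_t^{j(i)}\langle u_i,y_t\rangle^2\Big)+CB^2m\big(r\,n^{1/a}\log^2n+\log 2J\big).$$
*The algorithm is deterministic and runs in time polynomial in $n$, $m$, $J$ and the dimensions.*

**Interpretation.** With $a=\log n$, this is the oracle bound (1) with a factor $O(\log n)$ on the leverage term and a charge of $O(B^2m\log^2n)$ per direction used. Unused directions carry no charge, and the size of the dictionary enters logarithmically. If each coordinate of $y_t$ has size $\sigma$, then $B^2\approx\sigma^2d_2$, the usual cost of estimating one unit vector in $\mathbb R^{d_2}$. A dyadic grid of feature cutoffs up to $n$ has $m\le J=O(\log n)$.

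### 4.3 Optimality of Adaptive Basis Regression

One might hope for a constant factor together with a polylogarithmic charge. This is impossible, even for one model and one direction.

**Theorem 4.4.** *Let $J=1$, $B=1$, $d_1=d_2=n$, $\alpha'\ge0$ and $\beta'\ge1$. Suppose a possibly randomized forecaster satisfies*
$$\mathbb E\,\mathcal L(\hat y)\le\sum_t\|y_t-u\langle w,x_t\rangle\|^2+\|w\|^2+\alpha'\sum_th_t\langle u,y_t\rangle^2+\beta'$$
*for all sequences, all unit vectors $u$ and all $w$. Then*
$$\alpha'\ge\frac14\Big\lfloor\frac{\log(n/2)}{\log\lceil4\beta'\rceil}\Big\rfloor .$$

The proof is in App. D. For large $n$ and $\log^4n\le\beta'\le n^{1/3}$, Theorem 4.3 with $a=3\log n/\log\beta'$ has additive term at most $\beta'$. The best possible factor is therefore $\Theta(\log n/\log\beta')$ throughout this range.

## 5 Out-of-sample error

For independent samples, regard the round-$t$ forecast as a function of the current features. Let $\bar g$ be the average of these functions over all rounds, with $a=\log n$.

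**Corollary 5.1.** *Let the samples be i.i.d. with $\|y\|\le B$ and finite second moments $\Sigma_j=\mathbb E\,x^j(x^j)^\top$. Let $f$ be a basis forecaster with at most $m$ distinct models, and suppose $\mathbb E[\langle u_i,y\rangle^2\mid x^1,\dots,x^J]\le\sigma_i^2$. Then on a fresh sample,*
$$\mathbb E\|y-\bar g\|^2\le\mathbb E\|y-f\|^2+\sum_{i\le r}\frac{\|w_i\|^2+C\sigma_i^2\log n\,\log\det(I+n\Sigma_{j(i)})}{n}+\frac{CB^2m(r\log^2n+\log2J)}{n}.$$

*Proof.* Take expectations in Theorem 4.3, noting that $h_t^j$ depends only on the features up to round $t$. Bound $\mathbb E\sum_th_t^j$ by Fact A.2 and the concavity of $\log\det$. Finally apply Jensen's inequality to the average $\bar g$. ∎

**The Gaussian model.** We now take the model of [22]:
$$y=Mx+\epsilon,\qquad x\sim N(0,\Sigma),\qquad\epsilon\sim N(0,\sigma^2I),$$
with $\epsilon$ independent of $x$. We use the low signal-to-noise normalization $\operatorname{tr}\Sigma\le1$ and $\|M\|\le\sigma$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are otherwise arbitrary.

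Let $d=\min\{d_1,d_2\}$. Given $\sigma\ge s_1\ge\dots\ge s_d\ge0$, let $\mathcal M(s)$ be the set of matrices whose $i$-th singular value is at most $s_i$ for every $i$. Define
$$R(s,\Sigma)=\sum_{i\le d}\rho_i,\qquad\rho_i=\max_{i\le k\le d_1}\min\Big\{s_i^2\lambda_k,\ \frac{\sigma^2(d_2+k)}{n}\Big\}.$$

We compute principal components on half of the sample. On the other half we run ABR, with the leading $2^j$ components as model $j$. App. E gives the details and proves the following.

**Theorem 5.2.** *For every $\Sigma$, $s$ and even $n\ge6$:*

1. *Every predictor $\hat g$ built from $n$ samples, even with knowledge of $\Sigma$ and $s$, has*
$$\sup_{M\in\mathcal M(s)}\mathbb E\|\hat g(x)-Mx\|^2\ge R(s,\Sigma)/C .$$
2. *Our predictor, which uses $\sigma$ but neither $\Sigma$ nor $s$, has*
$$\sup_{M\in\mathcal M(s)}\mathbb E\|\bar g(x)-Mx\|^2\le C\log^4n\,\big(R(s,\Sigma)+\sigma^2d_2/n\big).$$

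We make three remarks. (i) The term $\sigma^2d_2/n$ is at most $R(s,\Sigma)$ whenever $s_1^2\lambda_1\ge\sigma^2d_2/n$. (ii) Rank constraints and Schatten balls are unions of sets $\mathcal M(s)$, so one predictor is nearly minimax over all of them under our normalization. (iii) Unlike [22], we need no power law and have no additive error of order $n^{-c_0}$ from estimating eigenvectors. We do lose logarithmic factors that [22] does not.

## 6 Conclusion

A learner that knows neither the predictable directions nor their models can forecast almost as well as one that knows both, on every bounded sequence and in polynomial time. The multiplicative price is tight up to constants, and the resulting Gaussian risk is tight up to logarithms.

Our forecasts are not linear in the features, and our constants are large. We have not shown that the factor $m$ in Theorem 4.3 or the logarithms in Theorem 5.2 are necessary.

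## References

[1] S. K. Ahn and G. C. Reinsel. Nested reduced-rank autoregressive models for multiple time series. *JASA*, 83, 1988.

[2] K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

[3] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. *NeurIPS*, 2015.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] L. Breiman and J. Friedman. Predicting multivariate responses in multiple linear regression. *JRSS B*, 59, 1997.

[6] F. Bunea, Y. She, and M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39, 2011.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[8] J. Chen and D. Sanz-Alonso. Optimal multiscale learning of linear operators. arXiv:2606.16913, 2026.

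[9] B. Efron and C. Morris. Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika*, 59, 1972.

[10] D. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. *COLT*, 2018.

[11] C. Hirche and M. Tomamichel. Quantum Rényi and f-divergences from integral representations. *Communications in Mathematical Physics*, 405, 2024.

[12] J. Jin, Y. Lu, J. Blanchet, and L. Ying. Minimax optimal kernel operator learning via multilevel training. *ICLR*, 2023.

[13] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 13, 2012.

[14] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 2017.

[15] R. Latała. Some estimates of norms of random matrices. *Proceedings of the AMS*, 133, 2005.

[16] P.-C. Liu, C. Hirche, and H.-C. Cheng. Layer cake representations for quantum divergences. arXiv:2507.07065, 2025.

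[17] T. Matsuda. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840, 2022.

[18] A. Mukherjee and J. Zhu. Reduced rank ridge regression and its kernel extensions. *Statistical Analysis and Data Mining*, 4, 2011.

[19] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[20] G. C. Tiao and R. S. Tsay. Model specification in multivariate time series. *JRSS B*, 51, 1989.

[21] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

[22] Q. Wu, F. M. F. Wong, Z. Liu, Y. Li, and V. Kanade. Adaptive reduced rank regression. arXiv:1905.11566.

[23] F. Zheng, Y. Jedra, and A. Proutière. Near-optimal rank adaptive inference of high dimensional matrices. *AISTATS*, 2026.

## A Existing building blocks

**Fact A.1 (matrix functions; see [4]).** Let $\phi\in C^1(\mathbb R)$ and let $X,E$ be symmetric. Write $\phi^{[1]}(\mu,\mu')=(\phi(\mu)-\phi(\mu'))/(\mu-\mu')$, with value $\phi'(\mu)$ when $\mu=\mu'$. In an eigenbasis of $X+sE$ with eigenvalues $\mu_i$, the matrix $\frac{d}{ds}\phi(X+sE)$ has entries $\phi^{[1]}(\mu_i,\mu_j)E_{ij}$. In particular $\nabla\operatorname{tr}\phi(X)=\phi'(X)$.

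If $\phi$ is nondecreasing, or convex, then so is $X\mapsto\operatorname{tr}\phi(X)$. If $\phi$ is convex and nonnegative, then $\operatorname{tr}\phi(X)\ge\sum_i\phi(u_i^\top Xu_i)$ for every orthonormal system $(u_i)$.

**Fact A.2 (determinants).** If $A_t=I+\sum_{t'\le t}z_{t'}z_{t'}^\top$ and $h_t=z_t^\top A_t^{-1}z_t$, then
$$\sum_th_t\le-\sum_t\log(1-h_t)=\log\det A_n .$$
The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality).

**Fact A.3 (exponential weights; see [7]).** Let the responses and the forecasts of $J+1$ candidates lie in the unit ball, where the square loss is $\frac18$-exp-concave. Average the candidates with weights proportional to $\exp(-\text{past loss}/8)$. The loss of the average exceeds that of any candidate by at most $8\log(J+1)$.

**Fact A.4 ([14]).** Let $\hat\Sigma$ be the empirical covariance of $n$ independent samples from $N(0,\Sigma)$, where $\Sigma\preceq I$. For $\xi\ge1$ put $\chi=(\operatorname{tr}\Sigma+\xi)/n$. Then $\|\hat\Sigma-\Sigma\|\le C(\sqrt\chi+\chi)$ with probability at least $1-e^{-\xi}$.

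**Fact A.5 ([15]).** Let $\Xi$ have independent entries $\pm b_{ij}$ with uniform signs. If all rows and columns of $(b_{ij})$ have norm at most $1$ and $\sum b_{ij}^4\le1$, then $\mathbb E\|\Xi\|\le C$.

## B Analysis of SHRINK

This section proves Proposition 4.1. Let $A_t,N_t,V_t$ be the values after round $t$, so that $N_t=\sum_{t'\le t}(y_{t'}-o_{t'})z_{t'}^\top$. Put $\tilde N_t=N_{t-1}-o_tz_t^\top$ and
$$S_t=N_tA_t^{-1}N_t^\top,\qquad\tilde S_t=\tilde N_tA_t^{-1}\tilde N_t^\top,\qquad p_t=\tilde N_tA_t^{-1}z_t .$$
The forecast is $o_t+W_tp_t$, where $W_t=\mathbb E_c\,\omega(\tilde S_t/c-LV_{t-1})\succeq0$.

Dropping the index $t$ from $y,o,p,h$, we have
$$S_t=\tilde S_t+yp^\top+py^\top+hyy^\top,\qquad pp^\top\preceq h\tilde S_t,\qquad S_{t-1}\succeq\tilde S_t+op^\top+po^\top+pp^\top.\tag{3}$$
The first relation is an expansion and the second is Cauchy–Schwarz. For the third, write $v^\top S_{t-1}v=\max_w\{2v^\top N_{t-1}w-w^\top A_{t-1}w\}$ and substitute $w=A_t^{-1}\tilde N_t^\top v$.

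A ridge hat matrix has norm at most one, so $\operatorname{tr}S_t$ and $\operatorname{tr}\tilde S_t$ are at most $4n$. Also $\sin^2(c-1)\ge\frac12$ on half of the support of $\gamma$. Hence $1/\delta\ge\frac{\pi/2}{1+\pi}(n^3-1)$, which gives $\delta\le4/n^3$.

### B.1 Step 1. Two forms of the potential

Let $\psi(s)=\int_{-\infty}^s\omega$ and $G(\mu)=\int_{-\infty}^\mu\gamma$. For symmetric $S$ and $V\succeq0$, define
$$\Phi(S,V)=\mathbb E_c\big[c\operatorname{tr}\psi(S/c-LV)\big].$$
The function $\psi$ is nonnegative, nondecreasing and convex. So $\Phi$ is convex in $S$, with gradient $W=\mathbb E_c\,\omega(S/c-LV)$. For $\nu>0$ put
$$D_\nu=LV+\nu I,\qquad \Gamma_\nu=D_\nu^{-1/2}\,\gamma\big(D_\nu^{-1/2}SD_\nu^{-1/2}\big)\,D_\nu^{-1/2}\succeq0 .$$

**Lemma B.1.** *We have*
$$\Phi(S,V)=\int_0^\infty\omega(\nu)\operatorname{tr}G\big(D_\nu^{-1/2}SD_\nu^{-1/2}\big)\,d\nu,\qquad W=\int_0^\infty\omega\,\Gamma_\nu\,d\nu,\qquad W^2\preceq\int_0^\infty\omega^2\,\Gamma_\nu\,d\nu .$$

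*Proof.* By Sylvester's law of inertia, the number of eigenvalues of $D_\nu^{-1/2}SD_\nu^{-1/2}$ above $c$ equals the number of eigenvalues of $S/c-LV$ above $\nu$. Integrate this count against $\gamma(c)\omega(\nu)\,dc\,d\nu$ in the two possible orders. This gives the first identity.

The integrand vanishes unless $\nu_0\le\nu\le\|S\|$, so we may differentiate in $S$ to get the second. The same argument with $\omega^2$ in place of $\omega$ gives $\int\omega^2\Gamma_\nu\,d\nu=\mathbb E_c\,[\omega(S/c-LV)^2]$. Jensen's inequality gives the last claim. ∎

### B.2 Step 2. An asymmetric curvature bound

Let $\bar\gamma=\gamma+\delta$. This function is $C^1$ on $\mathbb R$, and $\log\bar\gamma$ is $\kappa$-Lipschitz.

**Lemma B.2.** *For all real $\mu,\mu'$,*
$$|\gamma^{[1]}(\mu,\mu')|\le\frac{a_1\bar\gamma(\mu)+a_2\bar\gamma(\mu')}{\max\{1,\mu,\mu'\}} .$$

*Proof.* If both arguments are at least $5$, the left side is zero. Otherwise $\max\{1,\mu,\mu'\}\le5+|\mu-\mu'|$.

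If $|\mu-\mu'|\ge1/(12a)$, this maximum is at most $a_1|\mu-\mu'|$. The claim then follows from $|\gamma(\mu)-\gamma(\mu')|\le\bar\gamma(\mu)+\bar\gamma(\mu')$ and $a_1\le a_2$.

If $|\mu-\mu'|<1/(12a)$, the maximum is at most $6$. The mean value theorem gives $|\gamma^{[1]}(\mu,\mu')|\le\kappa e^{\kappa/(12a)}\bar\gamma(\mu')\le a_2\bar\gamma(\mu')/6$. ∎

### B.3 Step 3. One round

**Lemma B.3.** *Let $\nu\ge\nu_0$, $0\le h\le1$, $S\succeq0$, $pp^\top\preceq hS$ and $\|y\|^2\le1/\nu$. Put $E=yp^\top+py^\top-(L-1)hyy^\top$. Then*
$$\operatorname{tr}G(S+E)-\operatorname{tr}G(S)\le2y^\top\gamma(S)p+\frac\tau\nu\,p^\top\gamma(S)p+\delta(1+\|S\|).$$

*Proof.* Let $\ell=(L-1)/2=64a_1$ and $q=p-\ell hy$, so that $E=yq^\top+qy^\top$. Let $Q=I+S$. Since $\ell\le\sqrt\nu$,
$$\|Q^{-1/2}y\|\le\nu^{-1/2},\qquad\|Q^{-1/2}q\|\le\sqrt h+\ell h\nu^{-1/2}\le2\sqrt h .$$
Thus $\|Q^{-1/2}EQ^{-1/2}\|\le4\nu^{-1/2}\le\frac12$, and $I+S+sE\succeq Q/2$ for $s\in[0,1]$.

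Fix $s$ and work in an eigenbasis of $S+sE$, with eigenvalues $\mu_i$. As $0<1+\mu_i\le2\max\{1,\mu_i\}$,
$$\sum_i\frac{q_i^2}{\max\{1,\mu_i\}}\le4q^\top Q^{-1}q\le16h,\qquad\sum_i\frac{y_i^2}{\max\{1,\mu_i\}}\le\frac1\nu .\tag{4}$$
Define
$$Y(s)=y^\top\bar\gamma(S+sE)y,\qquad U(s)=q^\top\bar\gamma(S+sE)q,\qquad T(s)=16a_1hY(s)+\frac{a_2}\nu U(s).$$
Write $\gamma_{ij}=\gamma^{[1]}(\mu_i,\mu_j)$. Lemma B.2 and (4) give
$$\sum_{i,j}|\gamma_{ij}|y_i^2q_j^2\le T,\qquad\sum_{i,j}|\gamma_{ij}|y_i^2y_j^2\le\frac{2a_2Y}\nu,\qquad\sum_{i,j}|\gamma_{ij}|q_i^2q_j^2\le32a_2hU .\tag{5}$$

We first show that $T$ grows slowly along the path. By Fact A.1, Cauchy–Schwarz and (5),
$$Y'=2\sum_{i,j}\gamma_{ij}(y_iq_j)(y_iy_j)\le2\sqrt{2a_2TY/\nu},\qquad U'=2\sum_{i,j}\gamma_{ij}(y_iq_j)(q_iq_j)\le2\sqrt{32a_2hTU}.$$
Use $16a_1hY\le T$, $a_2U/\nu\le T$, $a_1\le a_2$ and $h\le1$. Each of $16a_1hY'$ and $a_2U'/\nu$ is then at most $2\sqrt{32}\,a_2\nu^{-1/2}T$. Since $\sqrt\nu\ge64a_2$, we get $T'\le T/2$. Hence $T(s)\le2T(0)$ on $[0,1]$.

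Now let $F(s)=\operatorname{tr}G(S+sE)$. By (5), $F''=\sum_{i,j}\gamma_{ij}E_{ij}^2\le4T(s)\le8T(0)$. Taylor's formula gives
$$F(1)-F(0)\le2y^\top\gamma(S)p-2\ell h\,y^\top\gamma(S)y+4T(0).\tag{6}$$
We have $U(0)\le2p^\top\bar\gamma(S)p+2\ell^2h^2Y(0)$ and $8a_2\ell\le\nu$. Therefore
$$4T(0)\le2\ell h\,y^\top\bar\gamma(S)y+\frac\tau\nu\,p^\top\bar\gamma(S)p .$$
Substitute this into (6) and use $\bar\gamma=\gamma+\delta$. The terms in $y^\top\gamma(S)y$ cancel. The terms in $\delta$ total $\delta(2\ell h\|y\|^2+\tau\|p\|^2/\nu)\le\delta(1+\|S\|)$. ∎

### B.4 Proof of Proposition 4.1

Fix a round and let $E=yp^\top+py^\top-(L-1)hyy^\top$. Let $D_\nu$ and $\Gamma_\nu$ correspond to the pair $(\tilde S_t,V_{t-1})$, and write $W=W_t$.

For $c\ge1$, (3) gives $S_t-cLV_t\preceq\tilde S_t+E-cLV_{t-1}$. By monotonicity,
$$\Phi(S_t,V_t)\le\Phi(\tilde S_t+E,V_{t-1}).\tag{7}$$

For $\nu\ge\nu_0$, apply Lemma B.3 to $D_\nu^{-1/2}\tilde S_tD_\nu^{-1/2}$, $D_\nu^{-1/2}y$ and $D_\nu^{-1/2}p$. Its error term is at most $5n\delta$. For $\nu\ge4n$ no error term is needed: both $\tilde S_t$ and $\tilde S_t+E\preceq S_t$ are dominated by $D_\nu$, so both traces and $\Gamma_\nu$ vanish.

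Now integrate against $\omega$. We have $\tau/\nu\le1-\omega(\nu)$ wherever $\omega(\nu)>0$, so Lemma B.1 gives
$$\begin{aligned}\Phi(\tilde S_t+E,V_{t-1})-\Phi(\tilde S_t,V_{t-1})&\le2y^\top Wp+\int\omega(1-\omega)\,p^\top\Gamma_\nu p\,d\nu+20n^2\delta\\&\le2y^\top Wp+p^\top Wp-\|Wp\|^2+80/n .\end{aligned}\tag{8}$$
Convexity and the last part of (3) give
$$\Phi(\tilde S_t,V_{t-1})-\Phi(S_{t-1},V_{t-1})\le\operatorname{tr}W(\tilde S_t-S_{t-1})\le-2o^\top Wp-p^\top Wp .\tag{9}$$
By (7), (8) and (9), the potential grows in this round by at most $\|y-o\|^2-\|y-o-Wp\|^2+80/n$. It starts at zero, so
$$\mathcal L(\hat y)\le\sum_t\|y_t-o_t\|^2-\Phi(S_n,V_n)+80 .\tag{10}$$

It remains to bound the final potential from below. For $s\le4n$ we have $\psi(s)\ge s-\nu_0-\tau\log(4en)$. Apply Fact A.1 to an orthonormal basis of the range of $P$, and use $1\le c\le5$:
$$\Phi(S_n,V_n)\ge\operatorname{tr}(PS_n)-\alpha\operatorname{tr}(PV_n)-\beta\operatorname{rank}P .$$
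Here $\operatorname{tr}(PV_n)=\sum_th_t\|Py_t\|^2$. Since $PM=M$, completing the square gives
$$\operatorname{tr}(PS_n)\ge2\operatorname{tr}(M^\top N_n)-\operatorname{tr}(MA_nM^\top)=\sum_t\|y_t-o_t\|^2-\sum_t\|y_t-o_t-Mz_t\|^2-\|M\|_F^2 .$$
Substituting both bounds into (10) proves the proposition. ∎

## C Missing proofs for CASCADE

### C.1 Proof of Lemma 4.2

Let $f$ use $m'\le m$ distinct models. For each of them define
$$P_j=\sum_{i:\,j(i)=j}u_iu_i^\top,\qquad M_j=\sum_{i:\,j(i)=j}u_iw_i^\top .$$
Let $P$ be the sum of these projectors and let $P_0=I-P$. Fix a stage $k$, write $g=g^k$, and put
$$\Delta=\mathcal L(g^k)-\mathcal L(g^{k+1}),\qquad\mathcal E_j=\sum_t\|P_j(y_t-g_t)\|^2-\sum_t\|P_j(y_t-f_t)\|^2,$$
$$Z=\sum_t\|P_0g_t\|^2,\qquad\Lambda=\log\det\Big(I+\theta^{-2}\sum_tg_tg_t^\top\Big).$$
The numbers $\mathcal E_j$, including $\mathcal E_0$, sum to $\mathcal L(g)-\mathcal L(f)$.

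**Step 1. The cost of using $g$ as a feature.** Let $\bar h_t^j$ be the leverage of $(x_t^j,g_t/\theta)$. The formula $h_t=\max_w\{2\langle w,z_t\rangle-w^\top A_tw\}$ shows that $\bar h_t^j\ge h_t^j$. By both parts of Fact A.2,
$$\sum_t(\bar h_t^j-h_t^j)\le\sum_t\log\frac{1-h_t^j}{1-\bar h_t^j}\le\Lambda .\tag{11}$$
Fischer's inequality for the blocks $P$ and $P_0$, together with $\|g_t\|\le1\le\theta$, gives
$$\Lambda\le r\log(1+n)+Z/\theta^2 .\tag{12}$$

**Step 2. Replacing one subspace.** For a model $j$ used by $f$, apply Proposition 4.1 to candidate $j$, with $M=[M_j,\,-\theta P_j]$ and projector $P_j$. The comparison forecast is $(I-P_j)g_t+P_jf_t$, whose loss is $\mathcal L(g)-\mathcal E_j$. Projecting onto the unit ball cannot increase a candidate's loss. So Fact A.3 and (11) give
$$\Delta\ge\mathcal E_j-\|M_j\|_F^2-\alpha\sum_th_t^j\|P_jy_t\|^2-(\beta+\theta^2)\operatorname{rank}P_j-\alpha\Lambda-\zeta .\tag{13}$$

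**Step 3. Shrinking the remaining directions.** Apply Proposition 4.1 to candidate $0$, with $M=\theta P/2$ and projector $P$. The comparison forecast is $g_t-P_0g_t/2$. By the parallelogram law, its loss is $\mathcal L(g)-\mathcal E_0/2-Z/4$. The leverages of this candidate sum to at most $\Lambda$. Hence
$$\Delta\ge\mathcal E_0/2+Z/4-(\beta+\theta^2)r-\alpha\Lambda-\zeta .\tag{14}$$

**Step 4. Contraction.** Add the $m'$ inequalities (13) and twice (14). By (12) and the choice of $\theta$,
$$(m+2)\alpha\Lambda\le\tfrac12\theta^2r\log(1+n)+Z/2 ,$$
so the terms in $Z$ cancel. With $X_k=\mathcal L(g^k)-\mathcal L(f)-\mathrm{Cost}(f)$, we obtain $(m'+2)\Delta\ge X_k$. That is,
$$X_{k+1}\le\Big(1-\frac1{m'+2}\Big)X_k .$$
Since $X_0\le n$, the lemma follows. ∎

### C.2 Running time

CASCADE runs $K(J+1)$ copies of SHRINK. Apart from standard linear algebra, each copy computes one integral over $c$ per round.

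The function $\omega$ is $1$-Lipschitz, so the associated matrix function is $1$-Lipschitz in Frobenius norm. Also $\|\tilde S_t\|_F\le4n$ and $\|p_t\|\le2\sqrt n$. The integrand therefore has a Lipschitz constant polynomial in $n$, and a Riemann sum with polynomially many nodes achieves accuracy $1/n$.

After projection onto the unit ball, this error changes a candidate's total loss by at most $4$. The state of a copy does not depend on its own forecasts, and Proposition 4.1 allows arbitrary inputs. So the only effect is to increase $\zeta$ by $4$. This completes the proof of Theorem 4.3. ∎

## D Proof of Theorem 4.4

Let $b=\lceil4\beta'\rceil$ and $H=\lfloor\log(n/2)/\log b\rfloor$. We may assume $H\ge1$.

**Design of the sequence.** Take a complete $b$-ary tree of depth $H$. Give its leaves orthonormal feature vectors $\phi_v$, and give its internal nodes orthonormal response vectors $e_v$. Process the internal nodes from the bottom up. At node $v$, play one round for each child $v'$, with
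$$x=\phi_{v'}/\sqrt H,\qquad y=\xi_{v'}e_v,$$
where $\xi_{v'}$ is a fresh uniform sign. Then set $\phi_v=b^{-1/2}\sum_{v'}\xi_{v'}\phi_{v'}$. This takes at most $2b^H\le n$ rounds, and we pad with zeros.

**The forecaster gains nothing.** Each response has mean zero given the past and the current feature. So for some fixed choice of signs, $\mathbb E\,\mathcal L(\hat y)\ge\sum_t\|y_t\|^2$. Fix these signs.

**One direction gains $b/2$.** The vectors $\phi_v$ on each level are orthonormal, and their span contains $\phi_{\rm root}$. Therefore
$$A=I+\sum_tx_tx_t^\top\preceq2I,\qquad N=\sum_ty_tx_t^\top=\sqrt{b/H}\sum_{v\text{ internal}}e_v\phi_v^\top,\qquad\|N\phi_{\rm root}\|^2=b .$$
Let $u$ be a top left singular vector of $N$ and let $w=A^{-1}N^\top u$. Then
$$\sum_t\|y_t\|^2-\sum_t\|y_t-u\langle w,x_t\rangle\|^2-\|w\|^2=u^\top NA^{-1}N^\top u\ge b/2 .$$
On the other hand, $h_t\le1/H$ and each $e_v$ occurs $b$ times, so $\sum_th_t\langle u,y_t\rangle^2\le b/H$. The assumed guarantee gives $b/2\le\alpha'b/H+b/4$. Hence $\alpha'\ge H/4$. ∎

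## E Proof of Theorem 5.2

Rescale so that $\sigma=1$, and work in an eigenbasis of $\Sigma$. Write $R=R(s,\Sigma)$, and set $\lambda_k=0$ for $k>d_1$.

### E.1 Lower bound

Define
$$\rho_i'=\min\{s_i^2\lambda_i,\ d_2/n\},\qquad\rho_i''=\max_{d_2<k\le d_1}\min\{s_i^2\lambda_k,\ k/n\}.$$
Let $k_i$ attain the second maximum, and put $\rho_i''=0$ if $d_1\le d_2$. Then $\rho_i\le2\rho_i'+2\rho_i''$, so one of $\sum_i\rho_i'$ and $\sum_i\rho_i''$ is at least $R/4$.

Let $\eta\le\frac12$ be a small absolute constant. We give $N=M\Sigma^{1/2}$ independent uniform signs as follows. All unspecified entries of $N$ are zero, and $M$ vanishes wherever $N$ does.

- If $\sum_i\rho_i'\ge R/4$, take $N_{li}=\pm\eta\sqrt{\rho_i'/d_2}$ for $l\le d_2$ and $i\le d$. Up to zero columns, $M=\eta\,\Xi\operatorname{diag}(s)$ with $|\Xi_{li}|\le d_2^{-1/2}$.
- Otherwise take $N_{ik}=\pm\eta\sqrt{\rho_i''/k_i}$ for $k\le k_i$. Then $M=\eta\operatorname{diag}(s)\,\Xi$ with $|\Xi_{ik}|\le k_i^{-1/2}\mathbf 1\{k\le k_i\}$.

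Fact A.5 applies to $\Xi$ in both cases; the second uses $k_i>d_2$. The $i$-th singular value of $M$ is at most $\eta\|\Xi\|s_i$. By Markov's inequality, we can fix $\eta$ so that $M\in\mathcal M(s)$ with probability at least $15/16$. The quantity $T=\|N\|_F^2\ge\eta^2R/4$ is not random.

Projecting $\hat g$ onto the linear functions in $L^2(N(0,\Sigma))$ does not increase its error. We may therefore assume that the error is $\|\hat N-N\|_F^2$. After clipping, we may also assume $|\hat N_{ik}|\le|N_{ik}|$, so the error never exceeds $4T$.

Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2nN_{ik}^2\le2\eta^2$. By Pinsker's inequality, the total variation distance is at most $\frac12$. The average squared error on that entry is thus at least $N_{ik}^2/2$, and the total average error is at least $T/2$. Matrices outside $\mathcal M(s)$ contribute at most $4T/16$. So some $M\in\mathcal M(s)$ has risk at least $T/4$. ∎

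### E.2 Upper bound

**The predictor.** Let $\hat\Pi_k$ project onto the leading $k$ eigenvectors of the empirical covariance $\hat\Sigma$ of the first half of the sample, with $\hat\Pi_k=I$ for $k\ge d_1$. Use the models $x^j=\hat\Pi_{2^j}x$ for $1\le j\le J=\lceil\log_2n\rceil$, with $m=J$ and $a=\log(n/2)$.

The covariance of $y$ is at most $2I$. We can therefore choose $B^2=C(d_2+\log n)$ so that $\mathbb E[\|y\|^2;\|y\|>B]\le B^2/n^2$. Run ABR on the second half with responses $\bar y_t=y_t\mathbf 1\{\|y_t\|\le B\}$, and let $\bar g$ be the averaged predictor.

Its risk is always at most $2B^2+2$. So we may assume that $n$ exceeds an absolute constant, and we may ignore events of probability $O(1/n)$.

**Step 1. The empirical components.** Apply Fact A.4 to $(\Sigma+\varepsilon I)^{-1/2}x$, with $\varepsilon=C_1/n$ and $\xi=n/C_1$ for a large constant $C_1$. With probability at least $1-e^{-n/C_1}$,
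$$\Sigma\preceq2\hat\Sigma+\varepsilon I,\qquad\hat\Sigma\preceq\tfrac32\Sigma+\tfrac12\varepsilon I .$$
Condition on a first half for which this holds. Then for every $k$,
$$\|\Sigma^{1/2}(I-\hat\Pi_k)\|^2\le3\lambda_{k+1}+C/n .\tag{15}$$

**Step 2. A cutoff for each direction.** Let $i_0$ be the number of indices with $s_i^2\lambda_i>d_2/n$. These indices form an initial segment. We have $\rho_i\ge d_2/n$ for $i\le i_0$, and $\rho_i\ge s_i^2\lambda_i$ for $i>i_0$.

For $i\le i_0$, let $k_i$ be the least $k\ge0$ with $s_i^2\lambda_{k+1}\le(d_2+k+1)/n$. Then $k_i\le\min\{n,d_1\}$ and
$$(d_2+k_i)/n\le2\rho_i .\tag{16}$$
This is immediate if $k_i\le d_2$. Otherwise $k_i>i$, and minimality gives $s_i^2\lambda_{k_i}>(d_2+k_i)/n$, so $\rho_i\ge(d_2+k_i)/n$.

**Step 3. The benchmark.** Take the leading $i_0$ left singular vectors of $M$, and say that the $i$-th has *type* $i$. Let $M_>$ be $M$ with its leading $i_0$ singular components removed. Let $\Pi$ project onto the leading $i_0$ eigenvectors of $\Sigma$. Add an orthonormal basis of the range of $M_>\Pi$, and give these at most $i_0$ vectors type $i_0$.

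The chosen directions are orthonormal, and a direction $u$ of type $i$ has $\|M^\top u\|\le s_i$. Since $\rho_i$ is nonincreasing in $i$, the sum of $\rho_{\rm type}$ over all directions is at most $2R$.

To a direction $u$ of type $i$, assign the least $j\ge1$ with $2^j\ge k_i$, and set $w=\hat\Pi_{2^j}M^\top u$. Then $\|w\|\le1$. By (15) and (16),
$$\mathbb E\big(\langle u,Mx\rangle-\langle w,x^j\rangle\big)^2\le s_i^2(3\lambda_{k_i+1}+C/n)\le C\rho_i .$$
Let $P$ project onto all the chosen directions. Then $(I-P)M=(I-P)M_>(I-\Pi)$, and von Neumann's trace inequality gives
$$\mathbb E\|(I-P)Mx\|^2\le\sum_{i>i_0}s_i^2\lambda_i\le R .$$
The resulting basis forecaster $f$ thus has $\mathbb E\|f(x)-Mx\|^2\le CR$.

**Step 4. The regret.** For a direction $u$ of type $i$ with model $j$,
$$\sum_th_t^j\langle u,\bar y_t\rangle^2\le8\log n\sum_th_t^j+\sum_t\big(\langle u,y_t\rangle^2-8\log n\big)_+ .$$
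We have $\mathbb E\sum_th_t^j\le2^j\log(1+n)$ and $2^j\le2k_i+2$. Also $\langle u,y_t\rangle$ is Gaussian with variance at most $2$. So the right side has expectation at most $C(k_i+1)\log^2n$.

In Theorem 4.3, this direction therefore costs in expectation at most
$$C(k_i+1+B^2)\log^3n\le Cn\rho_i\log^4n ,$$
by (16). The remaining term is $CB^2m\log2J\le Cd_2\log^4n$.

Passing from $\bar y_t$ back to $y_t$ changes the regret by $2\sum_t\langle y_t-\bar y_t,\,f_t-\hat y_t\rangle$. We have $\|\hat y_t\|\le B$ and $\mathbb E\|f_t\|^2\le d_2\le B^2$, so Cauchy–Schwarz bounds its expectation by $4B^2$.

Finally, divide the expected regret by $n/2$ and apply Jensen's inequality to $\bar g$:
$$\mathbb E\|\bar g(x)-Mx\|^2\le\mathbb E\|f(x)-Mx\|^2+C\log^4n\,(R+d_2/n).$$
Together with Step 3, this proves the upper bound. ∎
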